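# The observation times for which the maximum principle is sufficient: scalar diffusions with controlled drift and multi-time cost

Claude

*Autonomous unpublished manuscript*

**Abstract**: We consider a scalar diffusion with bounded controlled drift and additive noise. Its cost, which need not be convex, depends on the states at the times of a closed set $S\subset[0,1]$. For data with bounded $\alpha$-Hölder derivatives, $0<\alpha\le1$, we prove that the maximum principle is sufficient for optimality in all such problems if and only if
$$\sum_{k}\Big(\frac{\alpha}{1+\alpha}\Big)^{k}\log\frac1{t_{k+1}-t_k}=\infty$$
for every strictly increasing sequence $(t_k)$ in $S$. For bounded uniformly continuous derivatives, the condition is that $S$ contains no such sequence. When the condition fails, we construct a problem with a nonsingular bang-bang extremal that is not optimal. For the times $1-2^{-k}$, its cost can be infinitely differentiable. We end with consequences for state constraints and near optimal controls.

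## 1. Introduction

A factory adjusts its production rate within fixed limits while demand fluctuates at random. After subtracting the mean demand and normalizing, its inventory is
$$X(t)=\int_0^tu(s)\,ds+W(t),\qquad |u(t)|\le1,\quad 0\le t\le 1,\tag{1.1}$$
where $W$ is a Brownian motion. The stock is inspected at the times of a closed set $S$, and the factory pays a charge that depends on all the recorded levels. Volume discounts and capped penalties make this charge nonconvex. If a production plan satisfies the maximum principle, is it a best plan? We show that the answer depends on the inspection calendar.

More generally, we study the scalar equation
$$dX(t)=b(X(t),u(t))\,dt+dW(t),\qquad X(0)=x_0,\tag{1.2}$$
with the cost functional
$$J(u)=E\Big[\int_0^1f(X(t),u(t))\,dt+\Phi(X|_S)\Big].\tag{1.3}$$

For a terminal cost, the stochastic maximum principle is classical; see Bismut [2], Peng [14], and Yong and Zhou [17]. Yang [16] treated finite sets $S$, allowing vector states and controlled diffusion. He proved sufficiency for a convex $\Phi$ and a Hamiltonian that is concave in his sign convention. He also proposed to approximate general path costs by increasing the number of times.

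Nondegenerate noise is known to replace convexity in several settings. Davis and Varaiya [6] gave necessary and sufficient conditions in the weak formulation, where the adjoint process is a different object. For Markovian forward-backward equations with regular coefficients, uniqueness was proved by Ma, Protter and Yong [12] and by Delarue [7]; see [13] for weak solutions and [5] for certain discontinuous coefficients. Such uniqueness identifies an extremal with an optimal control when one exists. Hu, Ren and Touzi [9] studied path-dependent systems with Lipschitz coefficients. Domingo-Enrich and Han [8] obtained optimality of critical Markov feedbacks under classical regularity and verification hypotheses. The issue also matters for computation, since algorithms for nonconvex problems such as that of Ji and Liu [10] are shown to reach the maximum condition. We know of no earlier work on the role of $S$.

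Let $\alpha\in[0,1]$ be the Hölder exponent of the derivatives of the data, where $\alpha=0$ stands for uniform continuity. Put $\theta=\alpha/(1+\alpha)$ and
$$\mathcal B_\alpha(S)=\inf\Big\{\sum_{k=1}^\infty\theta^{k-1}\log\frac1{t_k-t_{k-1}}\ :\ 0=t_0<t_1<t_2<\cdots,\ \ t_k\in S\text{ for }k\ge1\Big\},\tag{1.4}$$
with $0^0=1$ and $\inf\emptyset=\infty$. We prove that all extremals of all problems (1.2)–(1.3) in this class are optimal exactly when $\mathcal B_\alpha(S)=\infty$. For $\alpha>0$ we also bound the worst loss of an extremal from above and below in terms of $\mathcal B_\alpha(S)$. When $\alpha=1$, the series has the form of Brjuno's series from small divisor theory [3].

The series has a simple origin. A loss $\varepsilon$ after an observation time permits an error of order $\varepsilon^\theta$ in the adjoint process. Over a preceding gap of length $h$, this error can support an additional loss of order at most $\sqrt h\,\varepsilon^\theta$. Finitely many such steps cannot turn zero loss into positive loss, but infinitely many can. Our construction draws on Tsirelson's use of accumulating times [15] and on the enforcement of actions by continuation promises in repeated games [1].

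Section 2 states the problem and the main theorem, with examples. Sections 3 and 4 prove that the condition on $S$ is necessary and sufficient. Section 5 treats state constraints, and Section 6 treats near optimality for general path costs.

## 2. The control problem and its extremals

We work on the canonical space of a one-dimensional Brownian motion $W$, with its augmented filtration $(\mathcal F_t)_{0\le t\le1}$. A control is a progressively measurable process with values in a nonempty compact subset $U$ of a Euclidean space. The set $S\subset[0,1]$ is nonempty and closed, and $C(S)$ carries the supremum norm.

A function is of class $C^{1,\alpha}$ if its Fréchet derivative is bounded and $\alpha$-Hölder continuous, or bounded and uniformly continuous when $\alpha=0$. For $\alpha>0$ we write $\|\Phi\|_{1,\alpha}=\sup\|D\Phi\|+[D\Phi]_\alpha$, where $[\cdot]_\alpha$ is the Hölder seminorm. The following assumptions are to hold for some $K\ge1$.

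**Assumption 2.1.** The functions $b,f,b_x,f_x$ are continuous on $\mathbb R\times U$ and bounded by $K$. If $\alpha>0$, then $b_x,f_x$ are $\alpha$-Hölder in $x$ with constant $K$. If $\alpha=0$, they are uniformly continuous in $x$, uniformly in $u$.

**Assumption 2.2.** The function $\Phi:C(S)\to\mathbb R$ is of class $C^{1,\alpha}$, and $\|\Phi\|_{1,\alpha}\le K$ if $\alpha>0$.

Let $\bar u$ be a control with state $\bar X$. The derivative $D\Phi(\bar X|_S)$ is a random signed measure $\mu$ on $S$. Put $\Gamma(t,r)=\exp\int_t^rb_x(\bar X,\bar u)\,d\tau$. The adjoint process is the optional version of
$$Y(t)=E\Big[\int_{[t,1]}\Gamma(t,r)\,\mu(dr)+\int_t^1\Gamma(t,r)f_x(\bar X(r),\bar u(r))\,dr\ \Big|\ \mathcal F_t\Big].\tag{2.1}$$
Define
$$H(x,u,y)=b(x,u)y+f(x,u),\qquad \mathcal H(x,y)=\min_{u\in U}H(x,u,y).$$
We call $\bar u$ an *extremal* if
$$H(\bar X(t),\bar u(t),Y(t))=\mathcal H(\bar X(t),Y(t))\qquad dt\otimes dP\text{-a.e.}\tag{2.2}$$
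For finite $S$, the process $p=-Y$ solves the series of adjoint equations in [16], and (2.2) is the maximum condition in the sufficiency theorem of that paper.

**Theorem 2.3.** *Let $\alpha\in[0,1]$. The following statements are equivalent.*

1. *$\mathcal B_\alpha(S)=\infty$.*
2. *In every problem (1.2)–(1.3) satisfying Assumptions 2.1 and 2.2, every extremal is optimal.*
3. *For the system (1.1) with $f=0$ and every $\Phi$ of class $C^{1,\alpha}$ on $C(S)$, every extremal is optimal.*

Clearly (2) implies (3). Theorem 3.1 shows that (3) implies (1), and Theorem 4.1 shows that (1) implies (2). We first give two examples.

**Example 2.4.** A finite set contains no infinite strictly increasing sequence, and neither does $\{0\}\cup\{2^{-k}:k\ge1\}$. For these sets, statement (2) holds for every $\alpha$. For the reflected set $\{1\}\cup\{1-2^{-k}:k\ge1\}$, it fails for every $\alpha$. By Remark 3.4, it fails even for an infinitely differentiable cost.

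**Example 2.5.** Let $\lambda>1$ and $S=\{1\}\cup\{1-e^{-\lambda^k}:k\ge1\}$. Every sequence in (1.4) satisfies $t_k-t_{k-1}\le e^{-\lambda^{k-1}}$ for $k\ge2$. For the sequence of all points of $S\setminus\{1\}$, the ratio of the two sides tends to one. Hence $\mathcal B_\alpha(S)=\infty$ exactly when $\lambda\theta\ge1$. In the class $C^{1,1}$, the maximum principle is therefore always sufficient if $\lambda\ge2$, and can fail to be sufficient if $\lambda<2$.

## 3. Necessary conditions on the observation times

In this section the state is (1.1) and $f=0$. Fix a sequence as in (1.4), and put
$$h_k=t_k-t_{k-1},\qquad t_\infty=\lim_k t_k,\qquad \Sigma=\sum_{k\ge1}\theta^{k-1}\log(1/h_k).$$

**Theorem 3.1.** *If $\Sigma<\infty$, there are a cost $\Phi$ of class $C^{1,\alpha}$ and an extremal $\bar u$ that is not optimal. They satisfy $Y\ne0$ and $\bar u=-\operatorname{sgn}Y$ almost everywhere on $(0,t_\infty)\times\Omega$. If $\alpha>0$, then $\|\Phi\|_{1,\alpha}$ is bounded by an absolute constant and*
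$$J(\bar u)-\inf J\ge\exp\big(-C_\alpha(1+\Sigma)\big),\tag{3.1}$$
*where $C_\alpha$ depends only on $\alpha$.*

On each interval we shall steer toward a target. For $c\in[-\infty,\infty]$, let $\xi^c$ solve
$$d\xi^c=\operatorname{sgn}(c-\xi^c)\,dt+dW,\qquad \xi^c(0)=0.$$
Here we use Zvonkin's theorem [18]: a scalar equation with bounded Borel drift and unit diffusion has a unique strong solution. This solution is strong Markov, and its law is given by Girsanov's formula.

**Lemma 3.2.** *Let $0<h\le1$.*

*(a) For $0<t<h$, the variable $E[\operatorname{sgn}(\xi^c(h)-c)\mid\mathcal F_t]$ is almost surely nonzero and has the sign of $\xi^c(t)-c$.*

*(b) There is a smooth $\chi_h:\mathbb R\to\mathbb C$ with $|\chi_h^{(j)}|\le C_jh^{-1-j/2}$ for all $j\ge0$ such that $m_h(c)=E\chi_h(\xi^c(h))$ has the following property. For every $\zeta\in\mathbb C$ with $|\zeta|=1$ and every $y\in[-1,1]$, the equation*
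$$\operatorname{Re}(\zeta\, m_h(c))=y$$
*has a smallest solution $c\in[-\infty,\infty]$, and this solution is Borel in $(\zeta,y)$.*

**Proof**: Part (a) is immediate for infinite $c$. For finite $c$, the process $\eta=\xi^c-c$ solves $d\eta=-\operatorname{sgn}(\eta)\,dt+dW$. Started from zero, this equation has a symmetric law. By the strong Markov property, the conditional expectation in (a) equals
$$\operatorname{sgn}(\eta(t))\,P(\eta\text{ has no zero in }[t,h]\mid\mathcal F_t).$$
Almost surely $\eta(t)\neq0$, and then the probability is positive.

For (b), take
$$\chi_h(x)=3\sqrt e\,\frac{\sin(x/\sqrt h)}{\sin\sqrt h}+i\Big(3-6\,\frac{\beta(x)-e^{-h/4}}{1-e^{-h/4}}\Big),\qquad \beta(x)=\sqrt2\,e^{-x^2/(2h)}.$$
The derivative bounds follow by inspection. Since $\xi^{\pm\infty}(h)=\pm h+W(h)$, Gaussian integration gives $m_h(\pm\infty)=3(\pm1+i)$.

By symmetry, $\operatorname{Re}m_h(0)=0$. The function $\psi(t,x)=E\beta(x+W(h-t))$ is even in $x$ and decreases in $|x|$. By Itô's formula, $\psi(t,\xi^0(t))$ is a submartingale. Thus $E\beta(\xi^0(h))\ge\psi(0,0)=1$, and $\operatorname{Im}m_h(0)\le-3$.

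The convex hull of these three values contains the triangle with vertices $3(\pm1+i)$ and $-3i$, which contains the closed unit disc. Hence $\operatorname{Re}(\zeta m_h)$ takes a value at least $1$ and a value at most $-1$. The formula
$$m_h(c)=E\Big[\chi_h(W(h))\exp\Big(\int_0^h\operatorname{sgn}(c-W)\,dW-\frac h2\Big)\Big]$$
shows that $m_h$ is continuous on the compact interval $[-\infty,\infty]$. So the solution set is nonempty and has a closed graph in $(\zeta,y,c)$. Its minimum is therefore lower semicontinuous in $(\zeta,y)$. $\square$

Put $M_k=Ah_k^{-2}$, where $A=\max(3,C_0,C_1,C_2)$. Then $M_k$ bounds $\chi_{h_k}$ and its first two derivatives. For $\omega\in C(S)$, let $\Delta_0=0$, $\Delta_1=\omega(t_1)$, and $\Delta_k=\omega(t_k)-\omega(t_{k-1})$ for $k\ge2$.

**Lemma 3.3.** *Let $a_0\ge a_1\ge\cdots>0$ and $N_k=2a_{k-1}M_k/a_k$. Suppose that*
$$L:=\sum_{k\ge1}a_kN_k^{1+\alpha}M_{k+1}<\infty,\qquad \sum_{k\ge1}a_kM_{k+1}\le\frac{a_0h_1}2.\tag{3.2}$$
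*Define $\phi_0(x,y)=a_0y$, $\ \phi_k(x,y)=a_k\operatorname{Re}\big(e^{iN_kx}\chi_{h_{k+1}}(y)\big)$ for $k\ge1$, and*
$$\Phi=\sum_{k\ge0}\phi_k(\Delta_k,\Delta_{k+1}).\tag{3.3}$$
*Then $\Phi$ is of class $C^{1,\alpha}$, and for $\alpha>0$ we have $\|\Phi\|_{1,\alpha}\le a_0+CL$ with $C$ absolute. There is an extremal $\bar u$ with $Y\ne0$ and $\bar u=-\operatorname{sgn}Y$ almost everywhere before $t_\infty$, and with $J(\bar u)-\inf J\ge a_0h_1$.*

**Proof**: For $k\ge1$ we have $N_k\ge1$. The gradient and Hessian of $\phi_k$ are bounded by $Ca_kN_kM_{k+1}$ and $Ca_kN_k^2M_{k+1}$. So (3.3) and its differentiated series converge uniformly, and $D\Phi$ is bounded and uniformly continuous. The Hölder bound follows from $\min(1,N_kr)\le(N_kr)^\alpha$.

We define the control by induction, starting with $c_1=+\infty$. Given an $\mathcal F_{t_{k-1}}$-measurable target $c_k$, use the feedback
$$\bar u(t)=\operatorname{sgn}\big(c_k-\bar X(t)+\bar X(t_{k-1})\big),\qquad t_{k-1}<t\le t_k.$$
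Conditionally on $\mathcal F_{t_{k-1}}$, the increment process of $\bar X$ on this interval has the law of $\xi^{c_k}$. From now on, evaluate the $\Delta_j$ on $\bar X$. Let $c_{k+1}$ be the smallest solution $c$ of
$$\partial_2\phi_{k-1}(\Delta_{k-1},\Delta_k)+a_kN_k\operatorname{Re}\big(ie^{iN_k\Delta_k}m_{h_{k+1}}(c)\big)=a_{k-1}M_k\operatorname{sgn}(\Delta_k-c_k).\tag{3.4}$$
Since $|\partial_2\phi_{k-1}|\le a_{k-1}M_k$ and $a_kN_k=2a_{k-1}M_k$, Lemma 3.2(b) shows that $c_{k+1}$ exists and is $\mathcal F_{t_k}$-measurable. Set $\bar u=0$ on $[t_\infty,1]$.

For $t>0$, the measure representing the linear functional $\Delta_k$ gives $[t,1]$ the mass $\mathbf 1_{(t_{k-1},t_k]}(t)$. Hence $Y(t)=0$ for $t\ge t_\infty$. For $t\in(t_{k-1},t_k)$ we have $Y(t)=E[\pi_k\mid\mathcal F_t]$, where
$$\pi_k=\partial_2\phi_{k-1}(\Delta_{k-1},\Delta_k)+\partial_1\phi_k(\Delta_k,\Delta_{k+1}).$$
The left side of (3.4) at $c=c_{k+1}$ is exactly $E[\pi_k\mid\mathcal F_{t_k}]$. Therefore
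$$Y(t)=a_{k-1}M_k\,E[\operatorname{sgn}(\Delta_k-c_k)\mid\mathcal F_t].$$
By Lemma 3.2(a), $Y(t)\ne0$ and $\bar u(t)=-\operatorname{sgn}Y(t)$ almost surely. Since $H(x,u,y)=uy$, the control $\bar u$ is an extremal.

Finally, (3.2) gives $|J(u)-a_0E\int_0^{t_1}u\,dt|\le a_0h_1/2$ for every control. As $\bar u=1$ on $(0,t_1]$, we have $J(\bar u)\ge a_0h_1/2$. The constant control $-1$ has cost at most $-a_0h_1/2$. $\square$

**Proof of Theorem 3.1.** For $k\ge0$, set
$$Q_k=(M_1M_2)^k\prod_{l=1}^{k+2}M_l,\qquad a_k=\prod_{j\ge0}Q_{k+j}^{-\theta^j}.$$
If $\theta=0$, this means $a_k=1/Q_k$. If $0<\theta\le1/2$, exchanging the order of summation gives
$$\log\frac1{a_0}\le2\log(M_1M_2)+2\sum_{l\ge1}\theta^{l-2}\log M_l\le\frac8\theta(\log A+\Sigma).\tag{3.5}$$
In both cases the products are positive, $a_0\le1$, and
$$a_{k-1}=\frac{a_k^\theta}{Q_{k-1}},\qquad \frac{a_k}{a_{k-1}}\le\frac{Q_{k-1}}{Q_k}=\frac1{M_1M_2M_{k+2}}.\tag{3.6}$$

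The second relation gives $a_kM_{k+1}\le a_0M_1^{-k}$ for $k\ge1$. Since $M_1-1\ge2/h_1$, the second condition in (3.2) holds. The first relation and $\theta(1+\alpha)=\alpha$ give
$$a_kN_k^{1+\alpha}M_{k+1}=(2M_k)^{1+\alpha}M_{k+1}\big(a_{k-1}a_k^{-\theta}\big)^{1+\alpha}\le\Big(\frac{2M_kM_{k+1}}{Q_{k-1}}\Big)^{1+\alpha}\le4\cdot9^{1-k}.$$
Thus $L\le9/2$ and Lemma 3.3 applies. Inequality (3.1) follows from (3.5) and $\log(1/h_1)\le\Sigma$. $\square$

**Remark 3.4.** Let $t_k=1-2^{-k}$, and choose instead $a_k=e^{-\lambda k^2}$. Then $M_k$ and $N_k$ grow exponentially in $k$, so (3.2) holds for large $\lambda$. For each $j$, the $j$th derivative of $\phi_k$ is bounded by $\exp(-\lambda k^2+O(k))$. Hence $\Phi$ is infinitely Fréchet differentiable, with bounded derivatives of every positive order. Moreover, for every control $u$ that differs from $\bar u$ on a set of positive measure,
$$\frac{d}{d\rho}J(\bar u+\rho(u-\bar u))\Big|_{\rho=0+}=E\int_0^1|Y|\,|u-\bar u|\,dt>0.$$
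So the cost increases to first order in every admissible direction, although $\bar u$ is not optimal.

## 4. Sufficient conditions on the observation times

We return to the general problem (1.2)–(1.3).

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\bar u$ be an extremal. If $\mathcal B_\alpha(S)=\infty$, then $\bar u$ is optimal. If $\alpha>0$, then for every $S$,*
$$J(\bar u)-\inf J\le C\exp\big(-\tfrac12\mathcal B_\alpha(S)\big),\tag{4.1}$$
*where $C$ depends only on $K$ and $\alpha$.*

The main step is a stability estimate on one interval. It is linear in the error of the terminal adjoint value, even though the minimizer of $H$ may be discontinuous or not unique. We measure this error in the norm
$$\|\phi\|_*=\sup_{a\in\mathbb R}\int_a^{a+1}|\phi(x)|\,dx.$$
The proof encloses $Y$ between two solutions of a viscous conservation law. Related ideas are the nodal sets in [13], the conservation laws in [4], and the Lipschitz approximation of generators in [11].

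**Lemma 4.2.** *Let Assumption 2.1 hold, and let $0\le s<t\le1$. Let $g$ be Lipschitz, and let $\gamma_\pm$ be bounded Lipschitz functions with $\gamma_-\le g'\le\gamma_+$ a.e. For the state started at a fixed point at time $s$, put*
$$I(u)=E\Big[\int_s^tf(X^u,u)\,dr+g(X^u(t))\Big].$$
*Suppose that a pair $(\bar X,\bar u)$, a bounded adapted process $Y$ and a square integrable process $Z$ satisfy (2.2) on $[s,t]$ and*
$$dY=-H_x(\bar X,\bar u,Y)\,dr+Z\,dW,\qquad \gamma_-(\bar X(t))\le Y(t)\le\gamma_+(\bar X(t)).\tag{4.2}$$
*Then, with $C$ depending only on $K$,*
$$I(\bar u)-\inf I\le C\sqrt{t-s}\;\|\gamma_+-\gamma_-\|_*.$$

**Proof**: Let $P_\tau\phi(x)=E\phi(x+W(\tau))$. For $0<\tau\le1$,
$$\|\partial_xP_\tau\phi\|_\infty\le\tau^{-1/2}\|\phi\|_\infty,\qquad \|P_\tau\phi\|_\infty\le2\tau^{-1/2}\|\phi\|_*.\tag{4.3}$$
The second bound follows by summing the maxima of the heat kernel over unit intervals.

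For a Lipschitz function $\gamma$ and a bounded Borel function $F$, consider
$$w(r,\cdot)=P_{t-r}\gamma+\int_r^tP_{\tau-r}F(\tau,\cdot)\,d\tau.\tag{4.4}$$
Then $w$ is continuous, and $w_x$ is bounded and continuous for $r<t$. Every controlled state $X$ satisfies
$$dw(r,X(r))=-F(r,X(r))\,dr+w_x(r,X(r))\,dX(r).\tag{4.5}$$
Indeed, this is Itô's formula when $\gamma$ and $F$ are smooth. The general case follows by mollification, because $X(r)$ has a density for $r>s$ by Girsanov's theorem.

*Step 1: the conservation law.* For $\gamma\in L^\infty(\mathbb R)$, consider
$$v(r,\cdot)=P_{t-r}\gamma+\int_r^t\partial_xP_{\tau-r}\big[\mathcal H(\cdot,v(\tau,\cdot))\big]\,d\tau.\tag{4.6}$$
The function $\mathcal H$ is $K$-Lipschitz in $y$. For $\lambda=4\pi K^2$ we have $K\int_0^\infty\tau^{-1/2}e^{-\lambda\tau}d\tau=1/2$. So the right side of (4.6) is a contraction in the norm $\sup e^{-\lambda(t-r)}|v(r,x)|$. Thus (4.6) has a unique bounded continuous solution $v^\gamma$ on $[s,t)\times\mathbb R$.

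By (4.3), the difference $d(r)=\|v^\gamma(r,\cdot)-v^{\tilde\gamma}(r,\cdot)\|_\infty$ satisfies
$$d(r)\le2(t-r)^{-1/2}\|\gamma-\tilde\gamma\|_*+K\int_r^t(\tau-r)^{-1/2}d(\tau)\,d\tau.$$
Multiply by $e^{-\lambda(t-r)}$, integrate in $r$, and absorb the last term. This gives
$$\int_s^td(r)\,dr\le8e^\lambda\sqrt{t-s}\;\|\gamma-\tilde\gamma\|_*.\tag{4.7}$$

*Step 2: enclosing the adjoint process.* We claim that for $r<t$,
$$v^{\gamma_-}(r,\bar X(r))\le Y(r)\le v^{\gamma_+}(r,\bar X(r))\quad\text{a.s.}\tag{4.8}$$
Put $\Lambda(x,u,y,z)=b(x,u)z+H_x(x,u,y)$ and
$$B_n(x,y,z)=\max_{u\in U}\big\{\Lambda(x,u,y,z)-n\,[H(x,u,y)-\mathcal H(x,y)]\big\}.$$
Each $B_n$ is continuous, and Lipschitz in $(y,z)$ uniformly in $x$. The bracket is nonnegative and vanishes for some $u$, so
$$|B_n(x,y,z)|\le K(1+|y|+|z|).\tag{4.9}$$

Let $w_n$ solve (4.4) with $\gamma=\gamma_+$ and $F=F_n:=B_n(x,w_n,\partial_xw_n)$. It exists by contraction in the norm $\sup e^{-\lambda'(t-r)}(|w|+|w_x|)$ for large $\lambda'$. The same weighted estimate, now with (4.9) and a weight depending only on $K$, bounds $w_n$, $\partial_xw_n$ and $F_n$ uniformly in $n$.

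Set $D=Y-w_n(r,\bar X)$ and $\zeta=Z-\partial_xw_n(r,\bar X)$. By (4.2) and (4.5),
$$dD=\big[F_n(r,\bar X)-\Lambda(\bar X,\bar u,Y,Z)+b(\bar X,\bar u)\zeta\big]dr+\zeta\,dW,\qquad D(t)\le0.$$
Condition (2.2) gives $\Lambda(\bar X,\bar u,Y,Z)\le B_n(\bar X,Y,Z)$. The drift of $D$ is therefore at least $-L_n(|D|+|\zeta|)$ for some constant $L_n$. Itô's formula for $(D^+)^2$ and Young's inequality yield
$$E(D^+(r))^2\le(2L_n+L_n^2)\int_r^tE(D^+(\tau))^2\,d\tau.$$
By Gronwall's lemma, $Y(r)\le w_n(r,\bar X(r))$.

Pass to a subsequence along which $F_n$ converges weak-$*$ in $L^\infty$ to some $F$. Define $w$ by (4.4) with this $F$ and $\gamma=\gamma_+$. The heat kernel and its space derivative are integrable on $(0,1)\times\mathbb R$. Hence $w_n\to w$ and $\partial_xw_n\to w_x$ pointwise for $r<t$.

We now identify $F$. For fixed $r<t$, the map $x\mapsto\mathcal H(x,w(r,x))$ is Lipschitz. Fix a point $x$ at which it has a derivative $\ell$. If $u$ minimizes $H(x,\cdot,w(r,x))$, then the nonnegative function
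$$x'\mapsto H(x',u,w(r,x'))-\mathcal H(x',w(r,x'))$$
vanishes at $x$. Its derivative there is zero, so
$$\Lambda(x,u,w,w_x)=\ell\quad\text{for every such minimizer }u.\tag{4.10}$$

At the point $(r,x)$, let $u_n$ attain the maximum defining $F_n$, and let $u_n'$ minimize $H(x,\cdot,w_n)$. Then
$$\Lambda(x,u_n',w_n,\partial_xw_n)\le F_n\le\Lambda(x,u_n,w_n,\partial_xw_n).$$
The uniform bounds give $H(x,u_n,w_n)-\mathcal H(x,w_n)=O(1/n)$. So all limit points of $(u_n)$ and of $(u_n')$ minimize $H(x,\cdot,w)$. By (4.10), $F_n(r,x)\to\ell$.

Thus $F=\partial_x[\mathcal H(x,w(r,x))]$ a.e., and $w$ solves (4.6). Hence $w=v^{\gamma_+}$, which proves the upper bound in (4.8). The lower bound follows in the same way from the generators $\min_u\{\Lambda+n[H-\mathcal H]\}$.

*Step 3: verification.* Let $v=v^{g'}$. Define $\varphi$ by (4.4) with $\gamma=g$ and $F=\mathcal H(x,v(r,x))$. Then $\varphi_x=v$ by (4.6). For every control, (4.5) gives
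$$I(u)=\varphi(s,\bar X(s))+E\int_s^t\big[H(X^u,u,v(r,X^u))-\mathcal H(X^u,v(r,X^u))\big]dr.$$
The integrand is nonnegative, so $\inf I\ge\varphi(s,\bar X(s))$. For $u=\bar u$, condition (2.2) bounds the integrand by $2K|Y-v(r,\bar X)|$. By (4.8), this is at most
$$2K\sum_{\pm}\|v^{\gamma_\pm}(r,\cdot)-v(r,\cdot)\|_\infty.$$
Now apply (4.7), using $\|\gamma_\pm-g'\|_*\le\|\gamma_+-\gamma_-\|_*$. $\square$

We next measure the loss of an extremal after a given time. Let $\mathcal U_t$ be the set of controls on $[t,1]$ that are progressive for the increments of $W$ after $t$. For $\omega\in C[0,t]$ and $u\in\mathcal U_t$, let $X$ equal $\omega$ up to time $t$ and follow the controlled equation afterward. Put
$$J(t,\omega;u)=E\Big[\int_t^1f(X,u)\,dr+\Phi(X|_S)\Big],\qquad V(t,\omega)=\inf_{u\in\mathcal U_t}J(t,\omega;u).$$
Both functions are Lipschitz in $\omega$, uniformly in $t$ and $u$.

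Every control $u$ agrees a.e. with a progressive Borel functional of $W$. Freezing $W|_{[0,t]}$ in this functional gives a control $u^t\in\mathcal U_t$. The state equation is solved path by path. So, by Fubini's theorem,
$$E\Big[\int_t^1f(X^u,u)\,dr+\Phi(X^u|_S)\ \Big|\ \mathcal F_t\Big]=J(t,X^u;u^t).$$
For an extremal $\bar u$, define
$$R(t)=J(t,\bar X;\bar u^t)-V(t,\bar X)\ge0,\qquad e(t)=\sup_{t\le r\le1}\|R(r)\|_{L^\infty(\Omega)}.$$
Then $e$ is nonincreasing, $e(1)=0$, and $e(0)\ge J(\bar u)-\inf J$.

**Lemma 4.3.** *Let Assumptions 2.1 and 2.2 hold. There are a constant $C$ and a nondecreasing function $\kappa$ with $\kappa(0)=0$ such that for $s\le t$,*
$$e(s)\le e(t)+C(t-s),\tag{4.11}$$
$$e(s)\le e(t)+C\sqrt{t-s}\;\kappa(e(t))\qquad\text{if }(s,t)\cap S=\emptyset.\tag{4.12}$$
*If $\alpha>0$, then $\kappa(\varepsilon)\le C\varepsilon^\theta$ for $0\le\varepsilon\le e(0)$, and $C$ depends only on $K$ and $\alpha$.*

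**Proof**: Let $s<t$. Freeze $W|_{[0,s]}$, and write $E_s$ for the expectation over the later increments. For $u\in\mathcal U_s$, let $X^u$ continue the path $\bar X|_{[0,s]}$, and put
$$I(u)=E_s\Big[\int_s^tf(X^u,u)\,dr+V(t,X^u)\Big].$$
Conditioning at time $t$ gives $J(s,\bar X;u)\ge I(u)$ and $J(s,\bar X;\bar u^s)=I(\bar u^s)+E_sR(t)$. With $\varepsilon=e(t)$, it follows that
$$R(s)\le\varepsilon+I(\bar u^s)-\inf I.\tag{4.13}$$
Any two continuations differ by at most $2K(t-s)$ up to time $t$. Thus $I(\bar u^s)-\inf I\le C(t-s)$. Applying this at every starting time in $[s,t]$ proves (4.11).

Now suppose that $(s,t)\cap S=\emptyset$. With the past up to $s$ frozen, $J(t,\omega;u)$ depends on $\omega$ only through $x=\omega(t)$. Denote it by $j(x;u)$, and put $g(x)=\inf_uj(x;u)$. Then $V(t,X^u)=g(X^u(t))$.

The derivative of the map $x\mapsto X|_S\in C(S)$ is the function $r\mapsto\mathbf 1_{\{r\ge t\}}\exp\int_t^rb_x(X,u)\,d\tau$. The chain rule and our assumptions give
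$$|j_x|\le L,\qquad |j_x(x;u)-j_x(x';u)|\le\varpi(|x-x'|)\quad\text{for }|x-x'|\le1.$$
Here $L$ and the nondecreasing function $\varpi$, with $\varpi(0+)=0$, do not depend on $s$, $t$, $u$ or the frozen past. If $\alpha>0$, we may take $\varpi(\rho)=L\rho^\alpha$ with $L=L(K,\alpha)$. Comparing the same chain rule with (2.1) shows that
$$Y(t)=j_x(\bar X(t);\bar u^t)\quad\text{a.s.}$$

Whenever $j(x;u)\le g(x)+\eta$, we have
$$g(x+z)\le j(x+z;u)\le g(x)+\eta+j_x(x;u)z+|z|\varpi(|z|),\qquad|z|\le1.\tag{4.14}$$
Fix $\rho\in(0,1]$, put $\delta=\varepsilon/\rho+\varpi(\rho)$, and define the bounded Lipschitz functions
$$\gamma_-(x)=\frac{g(x+\rho)-g(x)}\rho-\delta,\qquad \gamma_+(x)=\frac{g(x)-g(x-\rho)}\rho+\delta.$$
Since $R(t)\le\varepsilon$, inequality (4.14) with $z=\pm\rho$ gives $\gamma_-(\bar X(t))\le Y(t)\le\gamma_+(\bar X(t))$.

Next, let $g$ be differentiable at $x$. Take a minimizing sequence for $j(x;\cdot)$ along which $j_x$ converges to some $y$. In the limit, (4.14) gives $g(x+z)\le g(x)+yz+|z|\varpi(|z|)$. Hence $y=g'(x)$, and taking $z=\pm\rho$ gives $\gamma_-(x)\le g'(x)\le\gamma_+(x)$. In particular, $\gamma_+-\gamma_-\ge0$.

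The function $q(x)=(g(x+\rho)-g(x))/\rho$ is bounded by $L$. Therefore, for every $a$,
$$\int_a^{a+1}(\gamma_+-\gamma_-)\,dx=2\delta+\int_{a-\rho}^aq\,dx-\int_{a+1-\rho}^{a+1}q\,dx\le2\delta+2L\rho.$$

The measure $\mu$ has no mass in $(s,t)$. So for $s<r\le t$,
$$Y(r)=E\Big[\Gamma(r,t)Y(t)+\int_r^t\Gamma(r,\tau)f_x(\bar X,\bar u)\,d\tau\ \Big|\ \mathcal F_r\Big].$$
Use the right side as the definition at $r=s$ as well. For almost every frozen past, martingale representation gives (4.2), and (2.2) holds on $[s,t]$. Lemma 4.2 and (4.13) yield
$$R(s)\le\varepsilon+C\sqrt{t-s}\;\kappa(\varepsilon),\qquad \kappa(\varepsilon):=\inf_{0<\rho\le1}\Big\{\frac\varepsilon\rho+\varpi(\rho)+\rho\Big\}.$$
Applying this at every starting time in $[s,t]$ proves (4.12), and clearly $\kappa(0)=0$.

Finally, let $\alpha>0$. By (4.11), $e(0)\le C'$ for a constant $C'=C'(K)$. For $0<\varepsilon\le C'$, the choice $\rho=(\varepsilon/C')^{1/(1+\alpha)}$ gives $\kappa(\varepsilon)\le C\varepsilon^\theta$. $\square$

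**Proof of Theorem 4.1.** We may assume that $e(0)>0$. By (4.11), $e$ is continuous. By (4.12) with $t=1$, we have $e(\max S)=0$.

We construct a sequence as in (1.4), starting from $t_0=0$. Write $e_k=e(t_k)$, and suppose that $e_{k-1}>0$. Let $s_k$ be the first time at which $e$ equals $e_{k-1}/2$. Then $t_{k-1}<s_k<\max S$. Put
$$t_k=\min\big(S\cap[s_k,1]\big),\qquad h_k=t_k-t_{k-1}>0.$$
The possibly empty interval $(s_k,t_k)$ misses $S$. Hence (4.12) gives
$$\tfrac12e_{k-1}\le e_k+C\sqrt{h_k}\,\kappa(e_k).\tag{4.15}$$
Since $\kappa(0)=0$, this forces $e_k>0$. So the construction never stops, and $\mathcal B_0(S)<\infty$. This proves the theorem for $\alpha=0$.

Let $\alpha>0$. By (4.11),
$$e_k\le\tfrac12e_{k-1}=e(t_{k-1})-e(s_k)\le Ch_k.$$
As $1-\theta\ge1/2$ and $h_k\le1$, it follows that $e_k\le C\sqrt{h_k}\,e_k^\theta$. Then (4.15) becomes
$$e_{k-1}\le C_*\sqrt{h_k}\,e_k^\theta,$$
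with $C_*=C_*(K,\alpha)\ge1$. Iterating, and using $e_n\le e_0$, we get
$$(1-\theta^n)\log e_0\le2\log C_*-\frac12\sum_{k=1}^n\theta^{k-1}\log\frac1{h_k}.$$
Letting $n\to\infty$ gives $e_0\le C_*^2\exp(-\mathcal B_\alpha(S)/2)$. This proves (4.1), and it shows that $e(0)>0$ is impossible when $\mathcal B_\alpha(S)=\infty$. $\square$

**Remark 4.4.** Lemma 4.2 uses both the scalar state and the additive noise. We do not know the criterion for vector states or for controlled diffusion. For costs smoother than $C^{1,1}$, the condition $\mathcal B_1(S)=\infty$ remains sufficient, but we have not shown that it is necessary.

## 5. The problem with multi-time state constraints

Let $\Phi_1,\dots,\Phi_m$ be of class $C^{1,\alpha}$ on $C(S)$. We now minimize (1.3) subject to
$$E\Phi_j(X|_S)\le d_j,\qquad j=1,\dots,m.\tag{5.1}$$
Constraints of this kind on the individual states $X(t_j)$ were studied in [16]. Theorem 4.1 shows that a normal multiplier rule for them is sufficient.

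**Corollary 5.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal B_\alpha(S)=\infty$. Suppose that $\bar u$ satisfies (5.1) and is an extremal when $\Phi$ is replaced by $\Phi+\sum_j\beta_j\Phi_j$, where*
$$\beta_j\ge0,\qquad \beta_j\big(E\Phi_j(\bar X|_S)-d_j\big)=0.$$
*Then $\bar u$ is optimal under the constraints (5.1).*

**Proof**: By Theorem 4.1, $\bar u$ minimizes the functional $\mathcal L(u)=J(u)+\sum_j\beta_j(E\Phi_j(X^u|_S)-d_j)$. For every $u$ satisfying (5.1), we then have $J(u)\ge\mathcal L(u)\ge\mathcal L(\bar u)=J(\bar u)$. $\square$

## 6. Near optimality for general path costs

Let $S=[0,1]$. By Remark 3.4, the maximum principle does not certify optimality in general, even for a smooth $\Phi$. The approximation by sampling and Gaussian smoothing proposed in [16] avoids this difficulty.

Suppose only that $\Phi$ is Lipschitz on $C[0,1]$. For $x\in\mathbb R^n$, let $\Pi_nx$ be the polygonal path through $(0,x_0)$ and the points $(k/n,x_k)$, $1\le k\le n$. For $\varepsilon>0$ and a standard Gaussian vector $G$ in $\mathbb R^n$, put
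$$\Phi^{n,\varepsilon}(x)=E\,\Phi\big(\Pi_n(x+\varepsilon G)\big).$$
Let $J^{n,\varepsilon}$ be the functional (1.3) with $\Phi(X|_S)$ replaced by $\Phi^{n,\varepsilon}(X(1/n),\dots,X(1))$.

**Corollary 6.1.** *Let Assumption 2.1 hold, let $\Phi$ be Lipschitz, and let $n\ge2$. Every extremal $\bar u$ of $J^{n,\varepsilon}$ satisfies*
$$J(\bar u)-\inf J\le C\big(n^{-1/2}+\varepsilon\big)\sqrt{\log n},$$
*where $C$ depends only on $K$ and the Lipschitz constant of $\Phi$.*

**Proof**: The function $\Phi^{n,\varepsilon}$ is of class $C^{1,1}$ and involves finitely many times. By Theorem 4.1 with $\alpha=0$, the control $\bar u$ minimizes $J^{n,\varepsilon}$.

The Gaussian tail bound gives $E\max_k|G_k|\le C\sqrt{\log n}$. Together with the reflection principle and $|b|\le K$, it also shows that the expected uniform distance between $X^u$ and its polygonal interpolation is at most $C\sqrt{(\log n)/n}$, for every control $u$. Hence
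$$\sup_u|J(u)-J^{n,\varepsilon}(u)|\le C(n^{-1/2}+\varepsilon)\sqrt{\log n},$$
and $J(\bar u)-\inf J$ is at most twice this supremum. $\square$
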